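# A Completeness Theorem for Probabilistic Theorem Proving

Claude

*Autonomous unpublished manuscript*

## Abstract

A first-order sentence has either a finite refutation or a model. For sentences without finite models, Riis showed that this alternative also decides whether DPLL takes polynomial or exponential time. Probabilistic theorem proving (PTP) extends DPLL to lifted weighted model counting. We ask what takes the place of refutations and models in this setting, and answer the question for PTP with single-variable splits and no cache. Every universally quantified knowledge base over unary and binary predicates, with arbitrary hard and soft formulas, has exactly one of two certificates. The first is a finite *lifted proof*, which gives polynomial-time inference for all domain sizes $n$. The second is an infinite model, a *knotted ladder*, which forces $2^{\Omega(n)}$ recursive calls under every heuristic. Unlike Riis's alternative, this one is decidable, and it is $\Pi_2^p$-complete. We also prove that propositional PTP has a polynomial/exponential gap for predicates of any arity. All lower bounds are unconditional.

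## 1 INTRODUCTION

Gogate and Domingos [7] unified theorem proving and probabilistic inference by reducing both to weighted model counting, and lifting a DPLL-style counter to the first-order level. Their algorithm, PTP, is distinguished by its use of logical structure: a hard formula can eliminate branches and disconnect subproblems that would otherwise be intractable. This also makes its power hard to delimit, since that power depends on what the formulas say and not only on which atoms they mention.

For plain DPLL the corresponding question has a complete answer. Riis [15] proved that the groundings of a sentence without finite models have polynomial DPLL refutations if the sentence has no infinite model, and require exponential ones otherwise. Similar gaps hold for other refutation systems (e.g., [4, 6]).

To our knowledge, nobody has looked for such a theorem for model counting. The known positive results on lifted inference are sufficient conditions, such as having two variables [12, 18], being recursively unary [11], or admitting a liftable decomposition tree [17]. The negative results concern particular sentences [3, 13], propositional counters on particular query families [2], or the failure of a rule set on an example [8]. The dichotomies for probabilistic databases [5, 8] give each ground atom its own weight, which removes the symmetry that PTP exploits.

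We first prove a gap theorem for propositional PTP. We then give a calculus with three rules whose finite derivations yield polynomial runs of lifted PTP. From a failed search for a derivation we extract an infinite model, and from the model an exponential lower bound. The calculus is therefore complete: if any heuristic achieves subexponential time, then one derivation gives polynomial time for all domain sizes. Finally, we determine the complexity of recognizing this case and classify some standard knowledge bases.

## 2 LOGIC AND SYMMETRY

A *probabilistic knowledge base (PKB)* is a finite set of hard and soft formulas. Ours are function-free and universally quantified, and include any evidence or query. As in [7], each soft formula $F$ is replaced by a hard formula $F\Leftrightarrow A$, where the weighted *auxiliary atom* $A$ contains all variables of $F$. Conversion to clauses gives a first-order CNF $C$, possibly with constraints $=$ and $\neq$.

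Let $v\ge2$ bound the arity of the predicates and the number of variables per clause. For a domain $D$ containing the constants of $C$, let $C[D]$ be the set of non-tautological groundings of $C$. A model of $C[D]$ restricts to a model on every smaller such domain.

For a ground CNF $\Psi$ and a partial assignment $\alpha$, the *conditioning* $\Psi|\alpha$ deletes satisfied clauses and false literals. Two clauses are adjacent if they share an atom. A *component* is a maximal connected set of nonempty clauses.

We treat all domain sizes at once by working over an infinite domain. A *frame* is a set of constants divided into finitely many *names* and finitely many countably infinite *cells*. Constants in cells are *anonymous*. A *symmetry* is a permutation that fixes each name and preserves each cell. A *pattern* is an orbit of ground atoms, and there are finitely many patterns.

A ground CNF $\Phi$ on a frame is *symmetric* if it is invariant under symmetries and each clause has at most $v$ anonymous constants. We write $\Phi[U]$ for the set of its clauses whose anonymous constants lie in $U$. If $U$ has at least $v$ constants from each cell, this restriction commutes with conditioning on an invariant assignment. The *core* of a set of clauses is the set of anonymous constants that occur in every one of its atoms.

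**Lemma 1** *Let $\Gamma$ be a component of a symmetric CNF.*

*(a) Every symmetry that fixes the core of $\Gamma$ pointwise preserves $\Gamma$.*

*(b) If the core is empty and $U$ has at least $2v+1$ constants from each cell, then $\Gamma[U]$ is nonempty and connected.*

*Proof.* (a) A symmetry that maps one atom of $\Gamma$ into $\Gamma$ preserves $\Gamma$. Let $b,b'$ lie in one cell, outside the core. Choose atoms $t,t'$ of $\Gamma$ that omit $b$ and $b'$ respectively, and a constant $c$ of that cell occurring in neither. The transpositions $(b\,c)$ and $(b'\,c)$ fix $t$ and $t'$ respectively. They therefore preserve $\Gamma$, and so does $(b\,b')$. On any given atom, a symmetry fixing the core agrees with a product of such transpositions.

(b) By (a), $\Gamma$ is symmetric, so $\Gamma[U]$ has an atom $t$. Let $\Gamma'$ be its component in $\Gamma[U]$. Any path of $\Gamma$ starting at $t$ can be copied into $U$ one clause at a time, keeping the constants of $t$ fixed, because $t$ and a clause together use at most $2v$ anonymous constants. So $\Gamma'$ contains an image of each atom of $\Gamma$ under a symmetry fixing $t$. In particular, its core is empty.

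The argument for (a) works inside $U$ and shows that $\Gamma'$ is invariant under cell-preserving permutations of $U$. Since $\Gamma'$ meets every pattern of $\Gamma$, it equals $\Gamma[U]$. □

## 3 PROBLEM DEFINITION

Propositional PTP is a weighted form of Relsat [1]. As in [9], we abstract from the heuristic by studying the trace of a run, and we let the run choose its steps in any order.

**Definition 1** *A* ground tree *for $\Psi$ is a single leaf if $\Psi$ is empty (an* open *leaf) or contains the empty clause. Otherwise its root does one of the following:*

- *It partitions $\Psi$ into two or more nonempty parts that share no atoms, and has a tree for each part.*
- *It splits on an atom $t$, and has trees for $\Psi|t$ and $\Psi|\neg t$.*

**Definition 2** *A* lifted tree *has two further options:*

- *Among the parts of a decomposition that are identical up to renaming constants, only one needs a subtree.*
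- *It may split on a set $X$ of groundings of an atom that has one variable and arity at most two. The assignments to $X$ are grouped so that those in one group have the same number of true atoms and leave identical CNFs up to renaming constants. Each group needs one subtree.*

The conditions on parts and groups are those of [7, Definitions 1 and 3]. The standard case is the *binomial split* [10], in which the variable ranges over $m$ interchangeable constants and there are $m+1$ groups. Our upper bounds use only binomial splits, whose multiplicities are known, so they compute the weighted count.

Some restriction on $X$ is necessary. If $C$ has a single predicate, splitting on all its atoms leaves only trivial CNFs and hides the whole problem in the sizes of the groups.

We use two facts about trees.

**(T1)** Every tree for a satisfiable CNF has an open leaf.

**(T2)** A ground tree for $\Psi$ yields, in polynomial time, one for $\Psi|\alpha$ that has no more nodes, has no more open leaves, and splits only on atoms that occur. To obtain it, condition every node and remove the steps that have become vacuous.

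Our lower bounds count open leaves only. An unsatisfiable CNF has a tree without open leaves, and propagating an entailed literal is a split with one unsatisfiable child. The bounds therefore survive unit propagation, and even an oracle that prunes every unsatisfiable call. The problem we study is the following.

**PTP liftability**
*Input:* First-order CNF $C$
*Output:* Whether $C[D]$ has lifted trees of size polynomial in $n=|D|$

## 4 PROPOSITIONAL CASE

We begin with ground trees, for which the gap holds at every arity.

**Theorem 1** *Let $C$ be a first-order CNF with $n_0$ constants. Either ground trees for $C[D]$ can be built in time polynomial in $n$, or for every $n$ every ground tree has at least $2^{(n-n_0-3v)/(2v)}$ open leaves.*

*Proof.* Consider symmetric CNFs on frames with one cell. Call $\Phi$ *easy* if ground trees for $\Phi[U]$ can be built in time polynomial in $|U|$, and *difficult* otherwise. We regard $\Phi|\ell$ as symmetric by naming the constants of the literal $\ell$. We regard a component as symmetric by naming its core, using Lemma 1(a). A difficult $\Phi$ has three properties.

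(i) *Every $\Phi[U]$ is satisfiable.* Otherwise, splitting on the atoms of a fixed unsatisfiable subset gives trees of constant size for all larger $U$.

(ii) *If $\Phi|\ell$ is easy, then making all images of $\ell$ false leaves a difficult CNF.* Otherwise, split on the polynomially many images of $\ell$ in turn, continuing along the false branch. Each true branch is a conditioning of a copy of $\Phi[U]|\ell$, and the last false branch is easy. By (T2), $\Phi$ would be easy.

(iii) *Some component of $\Phi$ is difficult.* There are finitely many components up to symmetry, and $\Phi[U]$ decomposes into restrictions of polynomially many of them.

Replace $\Phi$ according to (ii) while some literal on one of its atoms qualifies, and according to (iii) while it is disconnected. A constant named in (iii) occurs in all remaining atoms, so the set $S$ of constants named in this way has size at most $v$. Every step that names nothing removes a pattern.

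The process therefore stops at a connected, difficult $\Phi^*$ such that $\Phi^*|\ell$ is difficult for every literal on its atoms. The core of $\Phi^*$ is finite and invariant, hence empty.

We show by induction on its number of nodes that any tree for $\Phi[U]$, with $\Phi$ difficult, has at least $2^{(|U|-3v)/(2v)}$ open leaves. For $|U|\le3v$, use (i) and (T1).

Otherwise assume by symmetry that $S\subseteq U$. Then $\Phi^*[U\setminus S]$ is a conditioning of $\Phi[U]$, because by (i) the discarded components can be satisfied. Apply (T2). By Lemma 1(b), the root of the resulting tree cannot decompose, so it splits on an atom of $\Phi^*$. Both children are restrictions of difficult CNFs to at least $|U|-2v$ anonymous constants. Adding their bounds proves the claim. □

## 5 FIRST-ORDER CASE

This argument does not carry over to lifted trees. Two difficult branches may be merged by a renaming, and a single split may affect every constant in the domain. We need a structural description of difficulty.

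Call an atom *narrow* if its arity is at most two, and *wide* otherwise. Call $C$ *binary* if each clause has at most one wide atom, and that atom contains all variables of the clause. Every PKB over unary and binary predicates gives a binary CNF, however many variables its formulas have. From now on $C$ is binary and has $p$ predicates of arity two.

**Definition 3** *A* state *is a frame whose names include the constants of $C$, together with an invariant partial assignment $\alpha$. Its* residual *is the grounding of $C$ over the frame, conditioned on $\alpha$. The state is* saturated *if $\alpha$ assigns every atom with no anonymous constant and every narrow atom with exactly one. A* knot *is a connected set of nonempty residual clauses whose core is empty.*

For example, the clause $\neg R(a,b)\vee\neg R(b,c)\vee R(a,c)$ on three anonymous constants is a knot. A nonempty core plays the role of a decomposer in [7].

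**Lemma 2** *In a saturated state, every knot contains a narrow atom. If there is a knot, there is one with at most $4p+2$ clauses.*

*Proof.* A connected set without narrow atoms has a single atom, and by saturation its core is nonempty. This proves the first claim.

Now take a component with empty core. Each of its narrow atoms has exactly two anonymous constants, which we call its *pair*. Call two narrow atoms *neighbors* if they lie in one clause, or in two clauses that share a wide atom. This relation connects all the narrow atoms. Each wide atom contains the pair of some narrow atom, so no constant is common to all narrow atoms.

A *cluster* is a maximal neighbor-connected set of narrow atoms with the same pair. It has at most $2p$ atoms. Suppose that for each cluster we can choose a constant of its pair that occurs in all its neighbors. Neighboring clusters have different pairs, and both chosen constants lie in the intersection of these pairs, so they coincide. One constant is then common to all narrow atoms, a contradiction.

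Hence some cluster, with pair $\{b,c\}$, has a neighbor that omits $b$ and a neighbor that omits $c$. These two links and a spanning tree of the cluster use at most $2(2p+1)$ clauses, which form a knot. □

### 5.1 LIFTED PROOFS

A state is *closed* if its assignment falsifies a grounding of $C$ over its names, or if it is saturated and has no knot. The *initial state* has the constants of $C$ as names, one cell, and the empty assignment.

**Definition 4** *A* lifted proof *of $C$ is a finite tree of states, with the initial state at the root and closed states at the leaves, built with the following rules.*

- **Count.** *Take an unassigned narrow pattern with exactly one anonymous constant. In the only child, that constant's cell is divided into two cells, on which the atom is true and false respectively.*
- **Name.** *Take a cell. In the first child it is deleted. In the second, one of its constants becomes a name.*
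- **Search.** *Take an unassigned pattern and a truth value $\epsilon$. In the first child the whole pattern has value $\neg\epsilon$. In the second, one atom of the pattern has value $\epsilon$ and its constants become names.*

Count is the binomial split, and Name isolates a constant as in domain recursion [11, 18]. Search is the step used in part (ii) of the proof of Theorem 1. A lifted proof makes no reference to the domain size.

**Proposition 1** *If $C$ has a lifted proof, then lifted trees for $C[D]$ can be built in time polynomial in $n$.*

*Proof.* Conditioning can destroy symmetry, so we need a stronger induction hypothesis. An *$m$-instance* of a state is, up to renaming, a CNF $C[D]|\gamma$ with the following properties:

- $D$ is a finite subset of the frame containing all names.
- $D$ is partitioned into at most $m$ *classes*, each a single name or a subset of a cell.
- $\gamma$ extends the state's assignment on $D$ and is invariant under permutations within classes.

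We show, from the leaves up, that for every state of the proof and every fixed $m$, trees for its $m$-instances can be built in polynomial time.

*Count.* Make a binomial split on each class of the cell on which the atom is unassigned. This gives at most $(n+1)^m$ CNFs, each a $2m$-instance of the child.

*Name.* If $D$ misses the cell, we have an instance of the first child. Otherwise, making one of its constants a class gives an $(m+1)$-instance of the second.

*Search.* Order $D$ so that the classes are intervals, and list the atoms $t_1,t_2,\ldots$ of the pattern over $D$ lexicographically. Split on them in turn, continuing along the $\neg\epsilon$ branch. Where $\gamma$ already assigns the atom, follow its value without splitting. The branch on which all these atoms are $\neg\epsilon$ is an $m$-instance of the first child.

Any other branch adds $t_i=\epsilon$ and $t_j=\neg\epsilon$ for all $j<i$. Whether an atom precedes $t_i$ depends only on how its arguments compare with those of $t_i$. Cutting the intervals at the constants of $t_i$ therefore restores invariance, and gives an $(m+2v)$-instance of the second child.

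*Closed states.* If the instance contains the empty clause, it is a leaf. Otherwise the state is saturated and has no knot. Each clause of the instance is then part of a residual clause whose component has a nonempty core $S$. Decompose the instance by grouping its clauses according to $S$.

The part for $S$ is invariant once the elements of $S$ are made singleton classes. Fix $b\in S$. All narrow atoms of this part have the form $R(b,e)$ or $R(e,b)$. We assign them in $2p$ passes of binomial splits, each of which at most doubles the number of classes. Only unit clauses on wide atoms remain, and one split per atom finishes the tree. □

### 5.2 KNOTTED LADDERS

The opposite certificate is an order-indiscernible model, in the tradition of Ramsey [14], with one additional condition.

**Definition 5** *A* ladder *is a model of $C$ on a domain $P\cup(\mathbb N\times J)$. Here $P$ is finite and contains the constants of $C$, and $J$ is a finite nonempty set of* columns*, each with a* color*. The constant $(i,j)$ has* level *$i$ and the color of $j$. We require:*

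**(L1)** *Applying a strictly increasing map to the levels preserves the value of every atom.*

**(L2)** *Suppose each argument of a narrow atom is $(i,j)$, an element of $P$, or a constant of level below $i$. Then the value of the atom depends on $j$ only through its color.*

*The* state of the ladder *has names $P$ and one cell per color. Its assignment $\beta$ agrees with the model on the patterns where the model is constant, and leaves the others unassigned. The ladder is* knotted *if this state has a knot.*

As in Riis's proof, an adversary will answer splits by gradually embedding the finite domain in the infinite model. Two new things are needed. Condition (L2) lets the adversary answer a split on $n$ atoms while committing only two constants. It also provides two answers that differ in exactly one atom, which no lifted split can merge.

**Proposition 2** *If $C$ has a knotted ladder, then every lifted tree for $C[D]$ has $2^{\Omega(n)}$ open leaves.*

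*Proof.* Let $\Gamma$ be a component with empty core in the residual of the ladder's state. Take $D$ to consist of $P$ and $n-|P|$ further constants of the ladder, spread evenly over the colors.

A *position* consists of a set $U\subseteq D\setminus P$ of *unplaced* constants, a height $h$, and an injection of $D\setminus U$ into the ladder. The injection fixes $P$, preserves colors, and uses only levels at most $h$. Extend it injectively by sending $U$ to constants of the same colors above level $h$. Each such extension induces a model of $C[D]$, which we call a *world* of the position. An atom is *settled* if it has the same value in all worlds.

By (L1) and (L2), every narrow atom with at most one unplaced constant is settled. By (L1), an atom over $P\cup U$ is settled exactly when $\beta$ assigns it, and then it has that value.

Suppose $U$ has at least $2v+1$ constants of each color, and $\alpha$ gives some settled atoms their values. Each clause of $\Gamma[U]$ comes from a grounding over $P\cup U$. The assignment $\alpha$ neither satisfies that grounding nor assigns an atom of the clause. By Lemma 1(b), all atoms of $\Gamma[U]$ therefore lie in one component of $C[D]|\alpha$.

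Say that the position *covers* $\Psi$ if, for some such $\alpha$, the CNF $\Psi$ is a union of components of $C[D]|\alpha$ that includes this one. A covered CNF is nonempty, and every world satisfies it.

*Claim.* If $U$ has at least $2v+1+dv$ constants of each color, then every lifted tree for a covered $\Psi$ has at least $2^d$ open leaves.

For $d=0$ this is (T1). For $d>0$ we use induction on the size of the tree. A subtree for a renaming of a CNF can be renamed into a tree for that CNF, so the choice of representatives is immaterial. Placing more constants above level $h$ and then raising $h$ only removes worlds, so settled atoms stay settled. There are four cases for the root.

1. *It decomposes $\Psi$.* The part containing the atoms of $\Gamma[U]$ is covered by the same position.

2. *It splits on settled atoms only.* Their settled values give a CNF covered by the same position.

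3. *It splits on a single unsettled atom.* For each truth value, choose a world that gives the atom this value. Place the atom's unplaced constants as in that world, and raise $h$ accordingly. Both children are now covered, and at most $v$ constants were used for each.

4. *It makes a lifted split on a set $X$ containing an unsettled atom.* Up to the order of arguments, $X$ consists of atoms $R(a,e)$ with $a$ fixed. Some $R(a,e_0)\in X$ is unsettled, so $a$ and $e_0$ are distinct and unplaced.

In the last case, there is a constant $a'$ on level $h+2$, of the color of $a$, such that $R(a',e')$ takes both values as $e'\ne a'$ ranges over the constants of the color of $e_0$ above level $h$. Indeed, suppose it were constant for each $a'$. Evaluating it at a fixed $e'$ on level $h+1$ shows, by (L2), that the value is the same for all $a'$. By (L1), $R(a,e_0)$ would then be settled.

All such $e'$ above level $h+2$ give $R(a',e')$ the same value. Hence some $e^*$ on level $h+1$ or $h+2$ gives the opposite value. Form two positions of height $h+2$. Both place $a$ at $a'$, and the second also places $e_0$ at $e^*$.

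Each position settles all of $X$, and the two assignments differ exactly at $R(a,e_0)$. They have different numbers of true atoms, so they lie in different groups. Each leaves a covered CNF.

In cases 3 and 4 we thus have two subtrees with at least $2^{d-1}$ open leaves each, which proves the claim. The position with $U=D\setminus P$ covers $C[D]$, with $d=\Omega(n)$. □

### 5.3 COMPLETENESS

We follow the completeness proof for semantic tableaux [16], reading a model off an infinite fair branch. The additional difficulty is that a knot present at one stage may disappear at the next. Lemma 2 lets us take a limit of knots.

**Proposition 3** *If $C$ has no lifted proof, then it has a knotted ladder in which $|P|$ and $|J|$ are polynomial in the size of $C$.*

*Proof.* **The branch.** Expand the initial state in rounds. A round starting at a state $\sigma$ does the following along every branch.

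1. For each pattern of $\sigma$ and each value $\epsilon$, consider the atoms of the pattern that contain no newly named constant. They form a pattern of the current state. If it is unassigned, apply Search to it with $\epsilon$.
2. Apply Name to each cell $v$ times, or until the cell is deleted.
3. Saturate the state, using Count and using Search on atoms without anonymous constants. This creates no names, so it terminates.

Stop a branch when a round ends in a closed state. There is no lifted proof, so König's lemma gives an infinite branch. Let $\sigma_1,\sigma_2,\ldots$ be its states at the ends of rounds, with names $N_r$ and assignments $\alpha_r$. Each is saturated and has a knot. Together they assign every atom over $\bigcup_rN_r$ without falsifying a grounding, and so define a model $M$ of $C$.

The rounds guarantee the following property.

$(*)$ *Let $t$ be an atom of $\sigma_{r+1}$ whose names lie in $N_r$. If $\alpha_{r+1}$ does not give $t$ the value $\neg\epsilon$, then some atom over $N_{r+1}$ in the $\sigma_r$-pattern of $t$ has value $\epsilon$ in $M$.*

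To see this, consider the moment when step 1 treats this pattern and $\epsilon$. If Search was applied, the branch took the second child, which supplies the atom. Otherwise the current pattern of $t$ already had value $\epsilon$. The cells used by $t$ are not deleted in this round, so step 2 names $v$ constants from each, and these supply the atom. We call such an atom a *witness*.

**The limit knot.** In each $\sigma_k$ choose a knot with at most $4p+2$ clauses, and for each clause a grounding of $C$ from which it arises. List the distinct constants of these groundings and of $C$ as $z^k_1,\ldots,z^k_s$.

Only finitely many shapes are possible. We may therefore keep an infinite set of $k$ for which the maps $z_i^k\mapsto z_i^{k'}$ fix the constants of $C$ and preserve the groundings, the unassigned atoms in them, and anonymity. Each state has finitely many names and cells. Passing to a diagonal subsequence, we can make each coordinate $i$ one of two kinds:

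- *Fixed:* $z_i^k$ is the same name for all $k$.
- *Moving:* for every $r$, there is a cell $q_r(i)$ of $\sigma_r$ that contains $z_i^k$ for all large $k$.

Coordinates that are anonymous in $\sigma_k$ are moving. Let $P$ consist of the fixed names, and let the *colors* be the distinct sequences $(q_r(i))_r$. Cells are nested along the branch. Hence, for all large $r$, distinct colors have distinct cells in $\sigma_r$, and $P\subseteq N_r$.

**The levels.** For each such $r$, take $k>r$ so large that every moving $z_i^k$ lies in $q_{r+1}(i)$. Apply $(*)$ to each atom of the chosen groundings, with each value that $\alpha_k$ does not exclude.

Let $B_r\subseteq N_{r+1}\setminus N_r$ consist of the constants outside $P$ in these witnesses, together with one constant of each color supplied by step 2. Each element of $B_r$ takes the color of its cell in $\sigma_r$. The sets $B_r$ are disjoint, and their size is bounded by a polynomial in the size of $C$.

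Keep infinitely many $B_r$ with the same number of constants of each color, and index them all by one colored set $J$. Ramsey's theorem says that a finite partition of the $v$-subsets of an infinite set is constant on the $v$-subsets of some infinite subset. Apply it to the values of $M$ on $P$ and $v$ of the sets $B_r$, taken in increasing order. Use the surviving sets as levels.

The restriction of $M$ to $P$ and these levels satisfies (L1). It satisfies (L2) because $\sigma_r$ is saturated and $N_r$ contains $P$ and all earlier levels. So it is a ladder.

**The ladder is knotted.** Replace the moving coordinates by distinct ladder constants of their colors. The chosen groundings become groundings over the ladder. Each of their literals was false or unassigned under $\alpha_k$. It therefore has a falsifying witness in its pattern, so $\beta$ does not make it true. Each atom of the knot has witnesses of both values, so $\beta$ leaves it unassigned.

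The new residual clauses thus contain copies of the old ones, and are connected. By Lemma 2, the old knot has a narrow atom, both of whose constants are anonymous. Each of these two constants is omitted by some atom of the old knot. So the new core is empty too. □

The polynomial and exponential bounds exclude each other, so Propositions 1–3 give our main result.

**Theorem 2** *For every binary CNF $C$, exactly one of the following holds.*

1. *$C$ has a lifted proof, and lifted trees for $C[D]$ can be built in time polynomial in $n$.*
2. *$C$ has a knotted ladder, and every lifted tree for $C[D]$ has $2^{\Omega(n)}$ open leaves.*

### 5.4 DECIDING LIFTABILITY

Riis's alternative is undecidable [15], and so is tractability for arbitrary first-order queries on probabilistic databases [8]. Here both sides have finite descriptions.

**Theorem 3** *PTP liftability is $\Pi_2^p$-complete for binary CNFs.*

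*Proof.* We show that having a knotted ladder is $\Sigma_2^p$-complete.

*Membership.* Guess $P$, $J$, the colors, and the values of the narrow atoms on $P$ and two levels, consistently with (L1) and (L2). These determine all narrow atoms. Guess also the groundings and witnesses of Proposition 3, with the values of the witnesses. Each witness uses only one level, which we may take to be the first. We can check in polynomial time that they certify a knot.

Give translates of wide witnesses their guessed values. Make any other wide atom true exactly when it occurs positively in a grounding whose other literals are false. This respects (L1). Since each clause has at most one wide atom, it gives a model whenever any completion of the guess does. A failure is exhibited by one grounding, or by two that force opposite values on a wide atom. These involve at most $v$ levels, so the check is in coNP.

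*Hardness.* Deciding $\exists\bar y\,\forall\bar z\,\neg\varphi$ for a 3-CNF $\varphi$ is $\Sigma_2^p$-complete [19]. Use as constants $0$, $1$ and the eight bit triples $\tau$. Include the following clauses:

- $\mathrm{Bit}_l(\tau,\tau_l)$, for each $\tau$ and $l=1,2,3$;
- $\mathrm{Sat}_i(\tau)$, whenever $\tau$ satisfies the $i$th clause of $\varphi$;
- $\mathrm{Val}_y(0)\vee\mathrm{Val}_y(1)$, for each $y$ in $\bar y$.

Regard the variables of $\varphi$ as logical variables, let $x_{il}$ be the $l$th variable of its $i$th clause, and add the clause

$$\neg\Big(\bigwedge_i\mathrm{Sat}_i(w_i)\wedge\bigwedge_{i,l}\mathrm{Bit}_l(w_i,x_{il})\wedge\bigwedge_{y}\mathrm{Val}_y(y)\Big).$$

Finally, add the matching clauses of Section 6 on a new predicate.

If the quantified formula is false, the CNF has no model and hence no ladder. If it is true, make true just the unit clauses and the $\mathrm{Val}$ atoms of a suitable choice of $\bar y$. Interpreting the new predicate as in Section 6 then gives a knotted ladder. □

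### 5.5 DISCUSSION

Theorem 2 classifies an algorithm, and makes no claim that counting is intrinsically hard in the second case. It covers PTP without the caching extension of [7, Section 5.4], which can change the answer, as we show below.

Definition 2 also leaves out lifted splits on atoms with several variables, and it splits wide auxiliary atoms one grounding at a time. We have not proved the lower bound for splits of these other kinds. For PKBs with predicates of higher arity, Theorem 1 holds, but Lemma 2 is unavailable and the lifted case remains open.

## 6 EXAMPLES

**Matchings** Consider the clauses $\neg R(x,x)$, $\ \neg R(x,y)\vee R(y,x)$, and $\neg R(x,y)\vee\neg R(x,z)$ with $y\ne z$. Take two columns of one color, and let $R$ hold exactly between the two constants of each level. The path through $R(b,d)$, $R(b,c)$, $R(c,b)$ and $R(c,e)$ is a knot.

Conversely, a binomial split on $R(a,x)$, $x\neq a$, has two satisfiable children. Unit propagation reduces them to the same problem on $n-1$ and $n-2$ constants. The optimal tree thus has size $2^{\Theta(n)}$, so Theorem 2 is tight. With a cache the same recursion is polynomial.

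Adding $\forall x\exists y\,R(x,y)$ leaves at most one satisfiable child. The trees become polynomial although the ladder is still a model. The criterion therefore does not extend to existential quantifiers.

**Orders** Take one column, and let $R$ be the strict order of the levels. This is a knotted ladder for transitivity, whether hard or soft. It is also one for the clause

$$R(x_1,y_1)\vee\neg R(x_1,y_2)\vee\neg R(x_2,y_1)\vee R(x_2,y_2).$$

Gribkoff et al. [8] showed that their lifting rules fail on this clause and gave a polynomial-time recurrence for it. Kazemi et al. [11] solved it by domain recursion with caching. Proposition 2 shows that no choice of splits and decompositions in Definition 2 can replace the cache.

**Entity Resolution** Let hard formulas say that $E$ is an equivalence relation. Making each level of a one-color, two-column ladder an equivalence class gives a knot.

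Now add the hard formula that among any $k+1$ objects two are equivalent, for a fixed $k$. In any ladder, two constants of each column are equivalent, so by (L1) the column lies in one class. By (L2) each color does too, and $\beta$ assigns every $E$ atom.

We may therefore add any formulas whose only binary predicate is $E$, and any formulas with two variables. Every residual component then has a single atom or involves a single pair of anonymous constants, so no ladder is knotted. By Theorem 2, PTP is polynomial on all these PKBs, and we did not have to exhibit a strategy to prove it.

## 7 CONCLUSION

The alternative between proofs and models extends from theorem proving to probabilistic theorem proving. For universal PKBs over unary and binary predicates, lifted trees are polynomial exactly when there is a finite lifted proof, and are at least exponential exactly when there is a knotted ladder. The criterion accounts for arbitrary hard formulas and is decidable.

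Open problems include extending the lifted theorem to higher arities and to splits on several variables, bounding the size of lifted proofs, and finding the models that obstruct PTP with a cache.
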